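# Sharp Oracle Rates and Saturation at Order 5/2 for Support Priors in the Linear B-spline Tight Frame

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\ell_2$-relaxed truncated $\ell_0$ model restores an image with the help of a support prior, a set of frame coefficients exempt from the sparsity penalty. We determine how much the best such prior can achieve in the one-level linear B-spline frame. Consider $N\times N$ images of Hölder order $0<\alpha\le3$, a uniformly invertible degradation, and Gaussian noise of level $\sigma\le1$. If the support and the parameters are chosen with knowledge of the clean image, the worst-case mean squared error of the global minimizer has exact order
$$\sigma^2/N^2+\min\{\sigma^2,N^{-2\alpha}\}+\min\{\sigma^2/N,N^{-5}\}.$$
At a fixed noise level this is the parametric rate for all Lipschitz images. The reason is that every image in the class lies within root mean square distance $O(N^{-\min\{\alpha,5/2\}})$ of an image determined, up to 13 parameters, by the locations of its zero coefficients. The exponent $5/2$ cannot be raised, even for an analytic image.

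*Keywords:* Wavelet tight frame, Support prior, Oracle risk, Saturation, Height function

## 1. Introduction

Image restoration seeks a clean image $f$ with $n=N^2$ pixels from an observation
$$y=Af+\omega,\qquad \omega\sim\mathcal N(0,\sigma^2I). \tag{1}$$
He, Wang, Liu, Wang and Gao [5] approach this task by minimizing
$$\psi(x,a)=\lambda\|a_T\|_0+\frac\mu2\|\mathcal Dx-a\|^2+\frac12\|y-Ax\|^2, \tag{2}$$
where $\mathcal D$ is a tight frame and $\lambda,\mu>0$. The set $T$ is the complement of a support prior $S$, which is read from a reference image:
$$S=\{r:\ |(\mathcal Dx^{\rm ref})_r|>\|\mathcal Dx^{\rm ref}\|_\infty/\eta\}. \tag{3}$$
Their experiments use the one-level linear B-spline frame, with references produced by other restoration methods.

Since any reference may be inserted in (3), it is natural to ask how far a better one could improve the result. We answer this by optimizing over every $S$, $\lambda$ and $\mu$, with knowledge of $f$ but not of the noise. We use the frame of [5] and assume that $A$ is uniformly invertible, which includes denoising. The contributions are as follows.

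- We approximate every Hölder image by one whose zero coefficients leave at most 13 degrees of freedom. The approximation order saturates at $5/2$ in root mean square and at $2$ in the maximum norm.
- We deduce that, for Lipschitz images and fixed $\sigma$, a support prior can bring the mean squared error down to order $1/n$. The ideal support in an orthonormal basis cannot beat $n^{-1/2}$ by more than a logarithm in the worst case.
- We prove a matching lower bound for the global minimizer of (2). It covers all supports, all $\lambda$ and $\mu$, all $\sigma\le1$ and all Hölder orders $\alpha\le3$.

Section 2 reviews earlier work. Section 3 contains the theorems and proofs, Section 4 compares the rates, and Section 5 concludes.

## 2. Related work

Table 1 collects the notation.

| Notation | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean and Frobenius norms |
| $\mathcal D_Z$ | Rows of $\mathcal D$ indexed by $Z$ |
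| $\mathcal K(x)$ | Images $v$ with $(\mathcal Dv)_r=0$ whenever $(\mathcal Dx)_r=0$ |
| $\Delta_1,\Delta_2$ | Forward differences in the two pixel coordinates |
| $\mathbf 1_\nu$ | Image equal to 1 at pixel $\nu$ and 0 elsewhere |

Table 1: Notation.

### 2.1. Relaxed and truncated $\ell_0$ models

The $\ell_2$ relaxation is due to Portilla [10], and Yang, Shen and Liu [15] gave a convergent solver for it. Truncation by a detected support was developed by Wang and Yin [14] and applied to the $\ell_0$ frame model in [6].

Model (2) combines the two ideas. Its solver, PAAHT, alternately minimizes $\psi(\cdot,a^k)$ and $\psi(x^{k+1},\cdot)+\frac{d_k}2\|\cdot-a^k\|^2$. We take $\mu$ fixed and $d_k$ in a compact subinterval of $(0,\infty)$. By [5, Theorem 3.1], the iterates converge when $A^TA\succ0$. That theorem does not compare the limit with $f$. Restoration error bounds for the convex $\ell_1$ frame model, without a support prior, are given in [1].

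### 2.2. The value of a known support

For denoising in an orthonormal basis, Donoho and Johnstone [3] showed that soft thresholding has mean squared error at most $(2\log n+1)(\sigma^2/n+R_{\rm id})$. Here $R_{\rm id}$ is the error obtained by keeping the ideal set of coefficients. For fixed $\sigma$, the minimax error over a Hölder ball has order $N^{-2\alpha/(\alpha+1)}$ [12]. The ideal support therefore improves on this order by at most a logarithm.

For redundant operators, Nam et al. [9] identified the dimension of $\mathcal K(x)$ as the quantity that governs recovery with a known zero set. For the discrete gradient it counts the connected regions on which $x$ is constant. Bounded dimension then means boundedly many gray levels, which rules out accurate approximation of a ramp. The B-spline frame behaves differently. We know of no earlier sharp rate for its best support on Hölder classes.

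### 2.3. Quantization and degrees of freedom

Our construction starts from delta modulation. In one dimension, the two high-pass B-spline filters vanish when consecutive increments are opposite or equal, respectively. Their zeros therefore determine a walk with steps $\pm\delta$ up to two parameters. This is reminiscent of recovery from zero crossings [7].

In two dimensions we replace walks by the height functions of the square-ice model [4]. Keeping repeated sums of a quantization error bounded is the principle of sigma-delta modulation [2, 8]. The lower bounds use a standard volume argument, Stein's identity [11], and the observation that model selection contributes additional jump terms to that identity [13].

## 3. The proposed support priors and their optimality

### 3.1. Setting and main results

Pixels are indexed by $(i,j)\in\{0,\dots,N-1\}^2$, with periodic boundary conditions. Put
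$$h_0=(1,2,1),\qquad h_1=(-1,0,1),\qquad h_2=(1,-2,1),$$
$$D_{pq}x(i,j)=\sum_{s,t=-1}^1h_p(s)h_q(t)\,x(i+s,j+t).$$
The coefficient with index $r=(p,q,i,j)$ is $(\mathcal Dx)_r=w_pw_qD_{pq}x(i,j)$, where $w_0=w_2=1/4$ and $w_1=\sqrt2/4$. Its *order* is $o(r)=p+q$. We have $\mathcal D^T\mathcal D=I$.

Throughout, $0<\sigma\le1$, $N\ge N_0$, and $A$ is a square matrix with
$$\kappa\|v\|\le\|Av\|\le\|v\|\quad\text{for all }v,$$
where $\kappa>0$. The positive constants $c,C,N_0$ depend only on $\alpha$ and $\kappa$.

Let $\mathcal H^\alpha$ consist of the images $f(i,j)=g(i/N,j/N)$ with $g$ in the unit ball of $C^\alpha(\mathbb R^2)$. For integer $\alpha$ we require the derivatives of order $\alpha-1$ to be Lipschitz. These samples are defined on all of $\mathbb Z^2$, and their differences of order $k\le3$ are $O(N^{-\min\{\alpha,k\}})$.

For a small constant $c_*>0$, the class contains the analytic image
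$$f_*(i,j)=c_*e^{(i+j)/N}.$$
Away from the boundary, $h_0,h_1,h_2$ map $e^{i/N}$ to values at least $1,N^{-1},N^{-2}$. Where they wrap around, the values have modulus at least 1. Since $f_*$ is a tensor product, there is a constant $0<c_0\le1$ with
$$|(\mathcal Df_*)_r|\ge c_0N^{-o(r)}\quad\text{for every }r. \tag{4}$$

For an index set $Z$, define
$$H_Z=(I+\mu A^{-T}\mathcal D_Z^T\mathcal D_ZA^{-1})^{-1},\qquad x_{Z,\mu}=A^{-1}H_Zy.$$
The image $x_{Z,\mu}$ minimizes $\|y-Ax\|^2+\mu\|\mathcal D_Zx\|^2$. Sorting the vectors $a$ by their zero sets in $T$ gives
$$\min\psi=\tfrac12\|y\|^2-\Phi(y),\qquad \Phi(y)=\max_{Z\subset T}\Big\{\tfrac12\langle y,H_Zy\rangle-\lambda|T\setminus Z|\Big\}. \tag{5}$$
The image part $\hat x$ of a global minimizer equals $x_{Z,\mu}$ for a maximizing $Z$. Distinct polynomials agree only on a null set, so $\hat x$ and the corresponding $H_Z$ are almost surely unique. Define the *oracle risk*
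$$R(f)=\inf_{S,\lambda,\mu}N^{-2}\,\mathbb E\|\hat x-f\|^2,$$
where $S$ ranges over all index sets, and put
$$\rho_\alpha=\frac{\sigma^2}{N^2}+\min\{\sigma^2,N^{-2\alpha}\}+\min\Big\{\frac{\sigma^2}N,N^{-5}\Big\}.$$

**Theorem 3.1.** *Under the assumptions above, the following hold.*

1. *If $0<\alpha\le3$, then $c\rho_\alpha\le\sup_{f\in\mathcal H^\alpha}R(f)\le C\rho_\alpha$.*
2. *The upper bound is attained by a support of the form (3), with a nonrandom reference image and sufficiently large $\eta,\mu,\lambda$. With these choices it also holds for the limit of PAAHT started from $a^0=0$ or $a^0=\mathcal Dx^{\rm ref}$.*
3. *The image $f_*$ satisfies $R(f_*)\ge c\big(\sigma^2/N^2+\min\{\sigma^2/N,N^{-5}\}\big)$.*

The upper bound rests on a deterministic result.

**Theorem 3.2.** *Let $0<\alpha\le3$ and $f\in\mathcal H^\alpha$.*

1. *There is an image $x$ with $\dim\mathcal K(x)\le2N+1$ and $\|x-f\|_\infty\le CN^{-\alpha}$.*
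2. *There is an image $\tilde x$ with $\dim\mathcal K(\tilde x)\le13$ and*
$$N^{-1}\|\tilde x-f\|\le CN^{-\min\{\alpha,5/2\}},\qquad \|\tilde x-f\|_\infty\le CN^{-\min\{\alpha,2\}}.$$
3. *Every image $x$ with $N^{-1}\|x-f_*\|\le cN^{-5/2}$ or $\|x-f_*\|_\infty\le cN^{-2}$ has $\dim\mathcal K(x)\ge N/2$.*

### 3.2. Proposed construction

We design the mixed difference $U=\Delta_1\Delta_2X$ of an integer image $X$. Positions in $U$ are called *sites*. Two sites are *adjacent* if they are horizontal or vertical neighbours. A site $(i,j)$ is *even* or *odd* according to the parity of $i+j$.

The *block* of pixel $(i,j)$ is the set of sites $\{i-1,i\}\times\{j-1,j\}$. Writing $U_{st}=U(i-1+s,j-1+t)$, we have at that pixel
$$\begin{aligned}
D_{21}X&=(U_{10}-U_{00})+(U_{11}-U_{01}),\\
D_{12}X&=(U_{01}-U_{00})+(U_{11}-U_{10}),\\
D_{22}X&=U_{11}-U_{10}-U_{01}+U_{00}.
\end{aligned} \tag{6}$$

A *height function* is an integer array whose adjacent entries differ by exactly 1. Its blocks are of two kinds. In a *sloped* block, parallel increments are equal, and $D_{22}X=0$. In a *saddle* block, parallel increments are opposite, and $D_{21}X=D_{12}X=0$.

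An array is a *checkerboard* on a set if its value there depends only on the parity of the site. For any real array, the equations $D_{21}X=D_{12}X=0$ say exactly that the block is a checkerboard. The *island* of pixel $(i,j)$ is the square of sites $\{i-3,\dots,i+2\}\times\{j-3,\dots,j+2\}$.

**Lemma 3.3.** *There are absolute constants $L\in4\mathbb N$ and $C$ with the following property. Let $G:\mathbb Z^2\to\mathbb R$ have all third-order differences bounded by $L^{-2}$. Take a set of pixels, called centres, at mutual $\ell_\infty$ distance at least $L$. Suppose each centre $(i,j)$ is designated either a column centre, with $L\mid j$, or a row centre, with $L\mid i$. Then there is an integer array $X$ such that:*

- *$\|X-G\|_\infty\le C$;*
- *$\Delta_1\Delta_2X$ is a height function, and is a checkerboard on the island of each centre;*
- *$D_{20}X(i-1,j)=D_{20}X(i+1,j)$ at column centres, and $D_{02}X(i,j-1)=D_{02}X(i,j+1)$ at row centres.*

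*Proof.* In this proof, $O(1)$ denotes a bound independent of $L$. We take $L$ large.

*Step 1: rounding.* Let $Y$ be $G$ rounded to the nearest even integer. At a column centre, the quantity
$$Y(i+2,j)-2Y(i+1,j)+2Y(i-1,j)-Y(i-2,j) \tag{7}$$
is an even integer of modulus at most $6+2L^{-2}$. Subtract it from $Y(i+2,j)$, so that (7) vanishes. Make the transposed change at row centres. Now $Y$ is even and $\|Y-G\|_\infty\le7$.

*Step 2: a first height function.* Adjacent entries of $F=\Delta_1\Delta_2G$ differ by at most $L^{-2}$. Set
$$V(i,j)=2\Big\lfloor\frac{F(i,j)}2-\frac14+\frac{(i+j)\bmod L}{L}\Big\rfloor.$$
On a $12\times12$ square, the argument of the floor varies by at most $1-1/L+11/L^2<1$. Hence $V$ takes at most two consecutive even values there.

On the $8\times8$ square concentric with each island, replace $V$ by one of its values on that square. Afterwards, $V$ still takes at most two consecutive even values on every $3\times3$ square.

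Define $U_0=V$ at even sites. At an odd site, let $U_0$ be one plus the minimum of $V$ over the four adjacent sites. Then $U_0$ is a height function, it is a checkerboard on each island, and $U_0-F=O(1)$.

Partition the sites into $L\times L$ *tiles* with lower left corners in $L\mathbb Z^2$. A *line* is a row or column of a tile. Call a site *regular* if it lies in no island and $V$ is constant on the $5\times5$ square around it.

Fix a tile, let $F_0$ be the value of $F$ at its corner, and put $z=F_0/2-1/4$. Within distance 2 of the tile we have $|F-F_0|\le3/L$. Along any line, the residue $l=(i+j)\bmod L$ takes each value once. Discard the sites for which at least one of the following holds:

- the site is within distance 2 of a modified $8\times8$ square;
- $l$ is within 4 of a multiple of $L$;
- $z+l/L$ is within $6/L$ of an integer.

This discards $O(1)$ sites of the line. The remaining sites are regular, and on them $V=2\lfloor z+l/L\rfloor$. Hermite's identity $\sum_{l=0}^{L-1}\lfloor z+l/L\rfloor=\lfloor Lz\rfloor$ gives
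$$\sum_{\rm line}U_0=2\lfloor Lz\rfloor+\frac L2+O(1)=LF_0+O(1)=\sum_{\rm line}F+O(1).$$
The line sum of $\Delta_1\Delta_2(Y-G)$ telescopes to four bounded terms. Therefore every line sum of $\Delta_1\Delta_2Y-U_0$ is $O(1)$. It is also even, because the line contains $L/2$ odd entries and $4\mid L$.

*Step 3: correcting the line sums.* A *flip* raises a regular even site by 2 or lowers a regular odd site by 2. Flipping distinct, pairwise nonadjacent sites preserves the height function property and leaves the islands unchanged.

We treat the tiles one at a time. Give each row a charge equal to half its sum of $\Delta_1\Delta_2Y-U_0$, and each column minus half its sum. The charges are integers with total zero, bounded in modulus by an absolute constant $C_1$. They can be cancelled by at most $C_1L$ unit transfers between lines, with each line an endpoint of at most $C_1$ transfers.

An even flip moves one unit from its row to its column, and an odd flip moves one unit from its column to its row. Thus charge can travel along the cycle
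$$\text{even rows}\to\text{even columns}\to\text{odd rows}\to\text{odd columns}\to\text{even rows}.$$
We realize each transfer by a path of 3, 4, 5 or 6 flips along this cycle. Choose its intermediate lines successively, subject to three rules.

(a) The new line contains at most $100C_1$ earlier flips.

(b) It is neither equal to, nor a parallel neighbour of, an endpoint or a line already chosen for this path.

(c) Its crossing with the preceding line is regular, and is neither equal nor adjacent to a flip of an earlier transfer in any tile. For the last intermediate line, the same holds for its crossing with the terminal line.

There are $L/2$ candidates at each choice. A tile receives at most $6C_1L$ flips, so (a) excludes at most $0.06L$ candidates. By (a), no line of any tile ever contains more than $101C_1+2$ flips. Hence (b) and (c) exclude $O(1)$ candidates, and a choice exists once $L$ is a sufficiently large absolute constant.

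Two flips of one path can share a line only if they are consecutive. Their other two lines are then two steps apart on the path. At least one of these is intermediate, since the path has length at least 3, so (b) shows that the flips are not adjacent.

We obtain a height function $U$ such that $E=U-\Delta_1\Delta_2Y$ is $O(1)$ and has zero sum on every line.

*Step 4: summation.* For a tile with corner $(i_0,j_0)$ and for $0\le s,t\le L$, put
$$X(i_0+s,j_0+t)=Y(i_0+s,j_0+t)+\sum_{0\le s'<s}\ \sum_{0\le t'<t}E(i_0+s',j_0+t').$$
The double sum vanishes if $s$ or $t$ belongs to $\{0,L\}$. The definitions on different tiles therefore agree, and $X=Y$ whenever $L\mid i$ or $L\mid j$. Moreover, $\Delta_1\Delta_2X=U$ and $X-G=O(L^2)$.

Since $h_0=h_2+(0,4,0)$, the coefficient $D_{20}X$ equals $D_{22}X$ plus four times the centred second difference of $X$ in $i$. At a column centre, the first term agrees at $(i\pm1,j)$ because $U$ is a checkerboard on the island. The second agrees because (7) vanishes. Row centres are symmetric. $\square$

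*Proof of Theorem 3.2.* Take $\delta=CL^2N^{-\alpha}$, with $C$ large enough that $G=f/\delta$ satisfies the hypothesis of Lemma 3.3. For $3\le t\le N-4$, put
$$J(t)=L\big(\lceil N/(4L)\rceil+(t\bmod L)\big),\qquad J'(t)=L\big(\lceil3N/(4L)\rceil+(t\bmod L)\big).$$
For $t<N/2$, use the column centre $(t,J(t))$ and the row centre $(J'(t),t)$. For $t\ge N/2$, use the column centre $(t,J'(t))$ and the row centre $(J(t),t)$. If $N\ge8L^2$, these centres are $L$-separated and their islands do not wrap around the boundary. Let $X$ and $U=\Delta_1\Delta_2X$ be given by the lemma. We use only coefficients that do not wrap around.

*Part 1.* Let $x=\delta X$, restricted to the image. Then $\|x-f\|_\infty\le CN^{-\alpha}$. Take $v\in\mathcal K(x)$ and put $u=\Delta_1\Delta_2v$. To each pair of adjacent sites assign the ratio of the increment of $u$ to the increment of $U$.

By (6), parallel pairs in any block have the same ratio. In a saddle block both $u$ and $U$ are checkerboards, so all four ratios agree. Thus all horizontal pairs joining columns $i-1$ and $i$ share a ratio $\tau_i$, for $1\le i\le N-2$.

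The island of the column centre in column $t$ gives $\tau_{t-2}=\dots=\tau_{t+2}$. Hence all horizontal ratios agree. The row centres do the same for vertical ratios, and any saddle block equates the two values. So $u=\tau U+\beta$ for two scalars $\tau,\beta$, and
$$v(i,j)=\tau X(i,j)+\beta\,ij+\varphi(i)+\chi(j). \tag{8}$$
Such images form a space of dimension at most $2N+1$.

*Part 2.* We remove most of the freedom in $\varphi$ and $\chi$ by changing one pixel in each island. Let
$$\tilde X=X+\sum_\nu m_\nu\mathbf 1_\nu,\qquad \tilde x=\delta\tilde X.$$
Here $m_\nu=-\frac12D_{20}X(i+1,j)$ at a column centre $\nu=(i,j)$, and $m_\nu=-\frac12D_{02}X(i,j+1)$ at a row centre. Since $D_{20}\mathbf 1_\nu(i\pm1,j)=2$, the lemma gives
$$D_{20}\tilde X(i\pm1,j)=0 \tag{9}$$
at column centres, and the transposed statement at row centres.

There are fewer than $2N$ centres, and $|\delta m_\nu|\le CN^{-\min\{\alpha,2\}}$. This proves the maximum norm bound, and also
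$$N^{-2}\|\tilde x-f\|^2\le C\big(N^{-2\alpha}+N^{-1-2\min\{\alpha,2\}}\big)\le CN^{-2\min\{\alpha,5/2\}}.$$

Now take $v\in\mathcal K(\tilde x)$, put $u=\Delta_1\Delta_2v$, and fix a centre $\nu=(i,j)$. The blocks of the pixels at $\ell_\infty$ distance 2 from $\nu$ are saddles unaffected by $m_\nu$. They form a ring covering the island except for its central block, and consecutive blocks share two adjacent sites. Hence $u$ agrees on this ring with one checkerboard $\bar u$.

Because $h_1(0)=0$, we still have $D_{21}\tilde X(i\pm1,j)=D_{12}\tilde X(i,j\pm1)=0$. The same equations hold for $v$. By (6), $u-\bar u$ has zero row and column sums on the central block. It therefore equals $m'_\nu\Delta_1\Delta_2\mathbf 1_\nu$ on the island, for some scalar $m'_\nu$.

Consequently, $v^\circ=v-\sum_\nu m'_\nu\mathbf 1_\nu$ satisfies every block equation used in Part 1, and so has the form (8). At a column centre, (9) gives
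$$D_{20}v^\circ(i-1,j)=D_{20}v^\circ(i+1,j)=-2m'_\nu. \tag{10}$$
The array $X$ satisfies the first equality, and $D_{20}$ annihilates $ij$ and $\chi(j)$. Hence
$$\varphi(i+2)-2\varphi(i+1)+2\varphi(i-1)-\varphi(i-2)=0,\qquad 3\le i\le N-4.$$
These $N-6$ independent equations leave six dimensions for $\varphi$. The same holds for $\chi$, and the two spaces share the constants. Thus $v^\circ$ lies in a fixed space of dimension at most $2+11=13$. By (10) and its transpose, $v$ is a linear function of $v^\circ$.

*Part 3.* By (4), each vanishing coefficient of $x$ of order at most 2 satisfies $|(\mathcal D(x-f_*))_r|\ge c_0N^{-2}$. For small $c$, the first hypothesis allows at most $N/2$ such coefficients, and the second allows none. The images depending only on $i$ form an $N$-dimensional space annihilated by every row of order at least 3. Hence $\dim\mathcal K(x)\ge N/2$. $\square$

### 3.3. Error analysis: the upper bound

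**Lemma 3.4.** *Let $f$ and $x^{\rm ref}\ne0$ be any images. Let $S$ be the support of $\mathcal Dx^{\rm ref}$, and put $\mathcal K=\mathcal K(x^{\rm ref})$. If first $\mu$ and then $\lambda$ are chosen large enough, then*
$$\mathbb E\|x-f\|^2\le2\kappa^{-2}\big(\operatorname{dist}(f,\mathcal K)^2+\sigma^2\dim\mathcal K\big),$$
*where $x$ is either $\hat x$ or the limit of PAAHT started from $0$ or $\mathcal Dx^{\rm ref}$.*

*Proof.* Put $B=\frac12\|y\|^2+\frac12\|y-Ax^{\rm ref}\|^2$. PAAHT does not increase $\psi$, and $\psi$ is lower semicontinuous. So in each case $\psi(x,a)\le B$.

On the event $B<\lambda$, this forces $a_T=0$. Optimality, or passage to the limit in the two PAAHT steps, then gives $a_S=(\mathcal Dx)_S$ and $x=x_{T,\mu}$. In all cases $\|y-Ax\|^2\le2B$, which bounds $\|x-f\|^2$ by an integrable variable independent of $\lambda$. By dominated convergence, the expected error tends to $\mathbb E\|x_{T,\mu}-f\|^2$ as $\lambda\to\infty$.

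As $\mu\to\infty$, the matrix $H_T$ tends to the orthogonal projection $P$ onto $A\mathcal K$. Finally,
$$\kappa^2\,\mathbb E\|A^{-1}Py-f\|^2\le\mathbb E\|Py-Af\|^2\le\operatorname{dist}(f,\mathcal K)^2+\sigma^2\dim\mathcal K.\qquad\square$$

*Proof of the upper bound and of Part 2 in Theorem 3.1.* For large $\eta$, rule (3) returns exactly the support of $\mathcal Dx^{\rm ref}$. Apply Lemma 3.4 to three references: $f_*$, for which $\mathcal K=\mathbb R^n$, and the two nonzero images constructed for Theorem 3.2. Up to constants, the mean squared errors are at most
$$\sigma^2,\qquad N^{-2\alpha}+\sigma^2/N,\qquad N^{-2\alpha}+N^{-5}+\sigma^2/N^2.$$
Use the first reference if $\sigma\le N^{-\alpha}$, and the better of the other two otherwise. $\square$

### 3.4. Error analysis: the lower bound

Theorem 3.2(3) does not by itself bound the risk from below. For finite $\mu$, the coefficients $\mathcal D_Z\hat x$ need not vanish, and the maximizing set $Z$ in (5) depends on the noise. The next lemma handles both points.

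**Lemma 3.5.** *Fix $S,\lambda,\mu$, a number $M$, and a subspace $W$ of dimension $k$. Suppose that, with probability at least $1/2$, some subspace $W'\subset W$ satisfies*
$$\dim W'\ge k/2,\qquad \mu\big\|\mathcal D_Z|_{W'}\big\|_F^2\le Mk,$$
*where $Z$ is a maximizing set in (5). Then $\mathbb E\|\hat x-f\|^2\ge c\sigma^2k$, with $c>0$ depending only on $M$ and $\kappa$.*

*Proof.* The function $\Phi$ is convex, and $\nabla\Phi=A\hat x$ almost everywhere. Along almost every line with unit direction $w$, the derivative $\langle w,A\hat x\rangle$ is piecewise affine. Its slope is $\langle w,H_Zw\rangle$, and its finitely many jumps are nonnegative. Gaussian integration by parts therefore gives
$$\mathbb E\big[\langle w,\omega\rangle\langle w,A(\hat x-f)\rangle\big]\ge\sigma^2\,\mathbb E\langle w,H_Zw\rangle.$$
Sum over an orthonormal basis of $AW$, and let $P$ be the orthogonal projection onto $AW$. By Cauchy–Schwarz,
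$$\sigma\sqrt k\,\big(\mathbb E\|\hat x-f\|^2\big)^{1/2}\ge\sigma^2\,\mathbb E\operatorname{tr}(PH_Z). \tag{11}$$

The trace is always nonnegative. On the stated event, let $z_1,\dots,z_{k'}$ be an orthonormal basis of $AW'$. Since $\|A^{-1}\|\le1/\kappa$, we have $\sum_l\langle z_l,H_Z^{-1}z_l\rangle\le k+Mk/\kappa^2$. Hence
$$\operatorname{tr}(PH_Z)\ge\sum_l\langle z_l,H_Zz_l\rangle\ge\sum_l\frac1{\langle z_l,H_Z^{-1}z_l\rangle}\ge\frac{(k/2)^2}{k+Mk/\kappa^2}.$$
Substitution in (11) completes the proof. $\square$

*Proof of Theorem 3.1(3).* Let $f=f_*$, fix $S,\lambda,\mu$, and put $e=\hat x-f$. We have $\|f\|\le N$. By Markov's inequality, the bounds $|\langle\omega,Af\rangle|\le3\sigma N$ and $\|\omega\|\le3\sigma N$ hold together with probability at least $7/9$. When they hold, the normal equation of $x_{Z,\mu}$ gives
$$\mu\|\mathcal D_Z\hat x\|^2=\langle y-A\hat x,A\hat x\rangle=\langle\omega-Ae,Af+Ae\rangle\le3\sigma N+4N\|e\|. \tag{12}$$
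Set $\varepsilon=c_0/4$.

*The term $\sigma^2/N^2$.* We must show that $\mathbb E\|e\|^2\ge c\sigma^2$. Since $\sigma\le1$, we may assume $\mathbb E\|e\|^2\le\varepsilon^2/4$. Then (12) and $\|e\|\le\varepsilon$ hold together with probability at least $1/2$. By (4), every coefficient of $\hat x$ of order 0 is then at least $c_0/2$.

The constant image $v=1/N$ has unit norm. Its coefficients of order 0 equal $1/N$, and all others vanish. Thus
$$\mu\|\mathcal D_Zv\|^2\le CN^{-2}\mu\|\mathcal D_Z\hat x\|^2\le C.$$
Lemma 3.5 with $W=W'=\operatorname{span}\{v\}$ gives the claim.

*The term $\min\{\sigma^2/N,N^{-5}\}$.* If $\sigma>N^{-3/2}$, the preceding bound suffices. So assume $\sigma\le N^{-3/2}$. We may also assume $\mathbb E\|e\|^2\le\varepsilon^2N^{-3}/4$, since otherwise the mean squared error exceeds $cN^{-5}$. With probability at least $1/2$ we then have
$$\|e\|\le\varepsilon N^{-3/2},\qquad \mu\|\mathcal D_Z\hat x\|^2\le7N^{-1/2}. \tag{13}$$

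Work on this event. Call an index $r$ *small* if $o(r)\le2$ and $|(\mathcal D\hat x)_r|<\frac12c_0N^{-o(r)}$. Call the other indices of order at most 2 *large*. By (4), a small index has $|(\mathcal De)_r|\ge\frac12c_0N^{-2}$. Since $\|\mathcal De\|=\|e\|$, there are at most $N/4$ small indices.

*Case 1: $\mu\ge N^3$.* Each large index in $Z$ contributes at least $c/N$ to $\mu\|\mathcal D_Z\hat x\|^2$. By (13), there are $O(\sqrt N)$ of them. Thus $Z$ contains at most $N/2$ indices of order at most 2.

Let $W$ be the space of images depending only on $i$. All rows of order at least 3 annihilate $W$. Hence $W'=W\cap\ker\mathcal D_Z$ has dimension at least $N/2$, and Lemma 3.5 applies with $k=N$.

*Case 2: $\mu<N^3$.* Let $W$ consist of the real trigonometric polynomials whose two integer frequencies have modulus at most $\sqrt N$. Its dimension is $k\ge N$. On these frequencies, the Fourier multiplier of $D_{pq}$ is $O(N^{-(p+q)/2})$. Each row therefore satisfies
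$$\big\|\mathcal D_{\{r\}}|_W\big\|_F^2\le CkN^{-2-o(r)}. \tag{14}$$
Let $W'\subset W$ be the subspace annihilated by the small rows. Then $\dim W'\ge k-N/4\ge k/2$.

The $3N^2$ rows of order at least 3 contribute at most $C\mu N^2kN^{-5}\le Ck$ to $\mu\|\mathcal D_Z|_{W'}\|_F^2$. For a large index,
$$N^{-2-o(r)}\le N^{-2o(r)}\le C(\mathcal D\hat x)_r^2.$$
By (13) and (14), the large indices in $Z$ contribute at most $Ck\mu\|\mathcal D_Z\hat x\|^2\le Ck$. So Lemma 3.5 applies again.

In both cases $W$ is nonrandom, and we obtain $\mathbb E\|e\|^2\ge c\sigma^2N$. This is a mean squared error of at least $c\sigma^2/N$. $\square$

*Proof of the lower bound in Theorem 3.1(1).* Only the term $\min\{\sigma^2,N^{-2\alpha}\}$ remains. Put $s=\min\{\sigma,cN^{-\alpha}\}$. Interpolating by disjoint smooth bumps shows that $[0,s]^n\subset\mathcal H^\alpha$ for small $c$.

Draw $f$ uniformly from this cube. The joint density of $(f,y)$ is at most $s^{-n}(2\pi\sigma^2)^{-n/2}$, and $\|y\|\le3\sigma N$ with probability at least $3/4$.

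Fix such a $y$ and a set $Z$. In an orthonormal eigenbasis independent of $\mu$, each coordinate of $H_Zy$ varies monotonically between its value in $y$ and zero. The curve $\mu\mapsto x_{Z,\mu}$ therefore has length at most $N\|y\|/\kappa$. Since $\sigma/s\le CN^3$, for $0<\theta<1$ its $\theta sN$-neighbourhood is covered by $CN^4/\theta$ balls of radius $2\theta sN$.

A ball of radius $tN$ in $\mathbb R^n$ has volume at most $(Ct)^n$, and there are $2^{9n}$ sets $Z$. Hence
$$\begin{aligned}
&\mathbb P\Big(\|y\|\le3\sigma N,\ \inf_{Z,\mu}\|x_{Z,\mu}-f\|<\theta sN\Big)\\
&\qquad\le s^{-n}(2\pi\sigma^2)^{-n/2}\,(C\sigma)^n\,2^{9n}\,\frac{CN^4}\theta\,(C\theta s)^n\le C^n\theta^{n-1}.
\end{aligned}$$
For a small constant $\theta$ this is at most $1/4$. The infimum is thus at least $\theta sN$ with probability at least $1/2$. By Fubini's theorem, some fixed $f$ in the cube satisfies
$$\mathbb E\inf_{Z,\mu}\|x_{Z,\mu}-f\|^2\ge\theta^2s^2N^2/2.$$
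Every $\hat x$ is of the form $x_{Z,\mu}$, so $R(f)\ge cs^2$. $\square$

## 4. Comparison of the rates

### 4.1. Effect of the support prior

Table 2 compares worst-case denoising errors on $\mathcal H^\alpha$ at a fixed noise level. For Lipschitz images, the oracle error in the B-spline frame has the order of the square of the minimax error.

| Information used | Mean squared error |
|---|---|
| Data only, best estimator [12] | $\asymp N^{-2\alpha/(\alpha+1)}$ |
| Ideal support in a fixed orthonormal basis [3, 12] | $\gtrsim N^{-2\alpha/(\alpha+1)}/\log N$ |
| Best support in model (2), Theorem 3.1 | $\asymp N^{-2\min\{\alpha,1\}}$ |

Table 2: Rates for $A=I$ and fixed $\sigma$.

The last row is a ceiling and does not describe a practical estimator. Our reference image is built from $f$, the constants are large, and $\eta,\lambda,\mu$ grow with $N$. A method that computes its support and parameters from $y$ alone remains subject to the first row. The gap shows that a support can encode almost the whole image, so performance with an oracle support need not indicate what support detection can achieve.

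### 4.2. Effect of the noise level

For $\alpha=3$, Theorem 3.1 gives the five regimes in Table 3.

| Noise level | Worst-case oracle risk | Dimension used |
|---|---|---|
| $N^{-3/2}\le\sigma\le1$ | $\sigma^2/N^2$ | at most $13$ |
| $N^{-2}\le\sigma\le N^{-3/2}$ | $N^{-5}$ | at most $13$ |
| $N^{-5/2}\le\sigma\le N^{-2}$ | $\sigma^2/N$ | at most $2N+1$ |
| $N^{-3}\le\sigma\le N^{-5/2}$ | $N^{-6}$ | at most $2N+1$ |
| $\sigma\le N^{-3}$ | $\sigma^2$ | $N^2$ |

Table 3: Exact orders for $\alpha=3$.

By Theorem 3.1(3), the analytic image $f_*$ already forces the first three rows. They therefore remain sharp for every $\alpha>3$.

## 5. Conclusions

We have found the exact order of the worst-case oracle risk of the $\ell_2$-relaxed truncated $\ell_0$ model, for the one-level linear B-spline frame, uniformly invertible degradations and Hölder orders up to 3. A zero pattern that leaves only 13 parameters free can describe a smooth image to order $5/2$, and no higher order is possible in general.

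Three questions remain open. We have not determined the rate when $\alpha>3$ and $\sigma<N^{-5/2}$. The lower bound in Theorem 3.1(3) is proved for global minimizers and does not cover other limits of PAAHT. Images with discontinuities would require a version of Lemma 3.3 adapted to curved boundaries.
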